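# HOW MUCH OF THE CONVERGENCE RATE OF ℓ¹-REGULARIZATION CAN A LINEAR METHOD ATTAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the ℓ¹-tails of the solution decay like $n^{-s}$ and the source elements for the first $n$ coordinates grow like $n^b$, then ℓ¹-regularization converges with the exponent $s/(s+b)$. We show that under the same hypotheses, with data in a Banach space of type $q$, a linear method attains the exponent $s/(s+b+\frac{b}{2s}+\frac1q-\frac12)$. For $b>\frac12$ this is sharp. In every infinite-dimensional data space whose types have supremum $q$, there is an operator for which no linear method, and no data-driven choice among polynomially many linear methods, has a larger worst-case exponent. In Hilbert spaces such an example arises from any injective compact operator with power-type singular values by a suitable choice of the orthonormal basis.

**Key words.** ℓ¹-regularization, linear regularization methods, convergence rates, type of a Banach space, Kashin splitting

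**AMS subject classifications.** 65J20, 47A52, 46B07

## 1. Introduction and main theorem.

Consider an ill-posed equation

$$Ax=y \tag{1.1}$$

with exact solution $x^\dagger\in\ell^1$, and let $y^\delta$ be an element of a real Banach space $Y$ with $\|y^\delta-Ax^\dagger\|_Y\le\delta$. We write $\|\cdot\|_p$ for the $\ell^p$-norm, $e_k$ for the unit sequences, and $P_n$ for the projection onto the first $n$ coordinates, with $P_0=0$. Our setting is that of Gerth [9].

ASSUMPTION 1.1. *The operator $A:\ell^1\to Y$ is linear, bounded, injective, and sequentially weak\*-to-weak continuous.*

The last condition is equivalent to $Ae_k\rightharpoonup0$; see [6, Lemma 3]. Flemming and Gerth [6] proved that such an operator has the following property for every $\mu\in(0,1)$, with numbers $\gamma_n$ that depend on $\mu$.

PROPERTY 1.2. *There are $\mu\in[0,1)$ and $\gamma_1,\gamma_2,\ldots>0$ such that to every $n$ and every $\xi=P_n\xi$ with entries in $\{-1,0,1\}$ there corresponds an $\eta\in Y^*$ with*

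$$P_nA^*\eta=\xi,\qquad \|(I-P_n)A^*\eta\|_\infty\le\mu,\qquad\|\eta\|_{Y^*}\le\gamma_n .$$

A *profile* is a positive nonincreasing null sequence $t=(t_n)_{n\ge0}$. It defines the class

$$M_t:=\{x\in\ell^1:\ \|(I-P_n)x\|_1\le t_n\ \text{ for all }n\ge0\}.$$

Let $x_\alpha^\delta$ minimize $\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|_1$, where $1<p<\infty$. By [9, Theorem 1.4] (see also [6, Theorem 1]), a suitable choice of $\alpha$ gives, uniformly in $x^\dagger\in M_t$,

$$\|x_\alpha^\delta-x^\dagger\|_1\le C\varphi(\delta),\qquad \varphi(\delta):=\inf_{n\ge1}\,(t_n+\gamma_n\delta). \tag{1.2}$$

Rates of this form go back to Burger, Flemming, and Hofmann [1] for $\mu=0$ and to [7, 8] for $\mu>0$. For operators satisfying a two-sided estimate in a weighted $\ell^2$-norm, Miller and Hohage [16] later identified the exact sets of solutions on which Hölder rates hold.

Although $x^\delta_\alpha$ depends nonlinearly on the data, the bound (1.2) involves only the linear projections $P_n$, and $M_t$ is convex and symmetric. Moreover, [9] extracts $\varphi$ from a splitting of the error that makes sense for any regularization method. In the diagonal example studied there, the truncated singular value decomposition has the rate $\varphi$ as well. This suggests a question that we have not found in the literature: *does Property 1.2 always yield a linear method with the rate $\varphi$, and if not, what is the best linear rate it guarantees?*

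Linear methods are optimal for ellipsoids in Hilbert spaces [15]. Under random noise they are nearly optimal for some signal classes and far from optimal for others; see [5, 10]. For linear problems in Banach spaces with $n$ exact measurements they lose at most a factor of order $\sqrt n$, by estimates for projection constants; see [4] and [17, Section 4.2]. In our situation that argument leads to the bound $\inf_n\sqrt n\,(t_n+\gamma_n\delta)$, which does not even tend to zero if $t_n=(n+1)^{-s}$ with $s\le\frac12$. We shall see that the correct answer involves two cut-off levels.

A *method* is any map $\Phi:Y\to\ell^1$. It may depend on $A$, $t$, and $\delta$. Its worst-case error is

$$\sup\{\|\Phi(y^\delta)-x^\dagger\|_1:\ x^\dagger\in M_t,\ \|y^\delta-Ax^\dagger\|_Y\le\delta\}.$$

Let $\operatorname{err}(\delta)$ be the infimum of this quantity over all methods, and $\operatorname{err}_{\rm lin}(\delta)$ the infimum over bounded linear ones. Let $\operatorname{err}_K(\delta)$ be the infimum over those $\Phi$ for which there are affine maps $R_1,\dots,R_K$ with $\Phi(y)\in\{R_1y,\dots,R_Ky\}$ for all $y$. This last class contains every linear regularization scheme combined with an arbitrary a posteriori choice among $K$ parameter values. Clearly $\operatorname{err}\le\operatorname{err}_K\le\operatorname{err}_{\rm lin}$.

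The space $Y$ has *type* $q\in[1,2]$ if there is a constant $C_Y$ with

$$\mathbb E\Big\|\sum_i g_iy_i\Big\|_Y\le C_Y\Big(\sum_i\|y_i\|_Y^q\Big)^{1/q}$$

for all finite families $(y_i)$ in $Y$, where the $g_i$ are independent standard Gaussian variables. Every space has type 1 and Hilbert spaces have type 2, in both cases with $C_Y=1$. For $1\le p<\infty$ the largest type of $L^p(0,1)$ is $\min(p,2)$. We put

$$\psi(\delta):=\inf_{1\le n\le N}\Big(t_n+\sqrt n\,t_N+n^{\frac1q-\frac12}\gamma_N\delta\Big). \tag{1.3}$$

The constants hidden in $\lesssim$ and $\asymp$ do not depend on $\delta$, $K$, or running indices.

THEOREM 1.3.

(a) *Let $Y$ have type $q$ and let $A$ satisfy Assumption 1.1 and Property 1.2. For all $1\le n\le N$ there is a bounded linear map $R:Y\to\ell^1$, independent of $x^\dagger$ and $\delta$, such that*

$$\|Ry^\delta-x^\dagger\|_1\le\|(I-P_n)x^\dagger\|_1+\mu\sqrt{2n}\,\|(I-P_N)x^\dagger\|_1+4C_Y\,n^{\frac1q-\frac12}\gamma_N\delta .$$

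*In particular, $\operatorname{err}_{\rm lin}(\delta)\lesssim\psi(\delta)$ for every profile.*

(b) *Let $Y$ be any infinite-dimensional Banach space and $q$ the supremum of its types. Let $0<\mu<1$ and $b>\frac12$, and let $t$ be a profile with $t_{2n}\ge c_0t_n$ for some $c_0>0$ and all $n$. Then there is a compact operator $A:\ell^1\to Y$ that satisfies Assumption 1.1, has Property 1.2 with this $\mu$ and $\gamma_n=\Gamma n^b$ for some $\Gamma>0$, and for which*

$$\operatorname{err}(\delta)\asymp\varphi(\delta),\qquad\operatorname{err}_K(\delta)\gtrsim\frac{\psi(\delta)}{\log^2(2K)}$$

*for all sufficiently small $\delta$ and all $K\ge1$.*

For the operator in (b), ℓ¹-regularization is therefore order optimal among all methods. If the supremum $q$ is attained, then also $\operatorname{err}_{\rm lin}\asymp\psi$.

For $t_n=(n+1)^{-s}$, $s>0$, and $\gamma_n\asymp n^b$ one has $\varphi(\delta)\asymp\delta^\nu$ and $\psi(\delta)\asymp\delta^{\nu_{\rm lin}}$ with

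$$\nu=\frac{s}{s+b},\qquad \nu_{\rm lin}=\frac{s}{s+b+\dfrac b{2s}+\dfrac1q-\dfrac12}. \tag{1.4}$$

Thus a linear Hölder rate exists for every $s>0$. For $b>\frac12$, however, the exponent that can be guaranteed is strictly smaller than $\nu$, even in Hilbert spaces. To reach $\delta^\nu$ for the operator in (b), a piecewise affine method needs at least $\frac12\exp(c\,\delta^{-(\nu-\nu_{\rm lin})/2})$ pieces. For the slower profile $t_n=(\log(n+2))^{-s}$ we get

$$\varphi(\delta)\asymp(\log(1/\delta))^{-s},\qquad\psi(\delta)\asymp(\log\log(1/\delta))^{-s}. \tag{1.5}$$

Section 2 contains the proofs of the theorem and of (1.4) and (1.5). In Section 3 we show that the full loss already occurs for the compact operators of [9, Section 3] once the singular basis is replaced by another orthonormal basis.

## 2. Proof of the main theorem.

We will use that Property 1.2 is equivalent to

$$\|P_nx\|_1\le\mu\|(I-P_n)x\|_1+\gamma_n\|Ax\|_Y\qquad\text{for all }x\in\ell^1,\ n\ge1. \tag{2.1}$$

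As in [9], the inequality follows by taking $\xi=\operatorname{sgn}P_nx$. Conversely, assume (2.1), and equip $(I-P_n)\ell^1\times Y$ with the seminorm $\mu\|u\|_1+\gamma_n\|y\|_Y$. The functional $((I-P_n)x,Ax)\mapsto\langle\xi,x\rangle$ is dominated by it. A Hahn–Banach extension is a pair $(\zeta,\eta)$ with $P_n\zeta=0$, $\|\zeta\|_\infty\le\mu$, $\|\eta\|_{Y^*}\le\gamma_n$, and $A^*\eta=\xi-\zeta$, as required.

*The upper bound.* Our task is to replace the assignment $\xi\mapsto\eta$ in Property 1.2 by a linear one. The argument is modeled on Maurey's extension theorem [13] and uses the Gaussian sign rounding familiar from Grothendieck's inequality.

For a linear map $V$ from Euclidean $\mathbb R^n$ into a Banach space, let $\pi_2(V)$ be the supremum of $(\sum_i\|Vu_i\|^2)^{1/2}$ over all finite families with $\sum_iu_iu_i^T\preceq I$. Let $\pi_2^{(n)}(V)$ be the same supremum over families of $n$ vectors. Tomczak-Jaegermann [20] proved that

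$$\pi_2(V)\le2\pi_2^{(n)}(V). \tag{2.2}$$

Fix $n\le N$, identify $\mathbb R^n$ with $P_n\ell^1$, and put $\omega:=C_Yn^{1/q-1/2}\gamma_N$. For $\xi\in\{-1,1\}^n$ let $\eta(\xi)$ be given by Property 1.2 *at level $N$*. Denote by $\mathcal F$ the convex set of linear maps $F:\mathbb R^n\to Y^*$ with

$$P_NA^*Fa=a,\qquad|\langle Fa,Ae_k\rangle|\le\sqrt2\,\mu\|a\|_2\qquad(a\in\mathbb R^n,\ k>N). \tag{2.3}$$

We claim that for every probability vector $(\rho_\xi)$ on $\{-1,1\}^n$ there is an $F\in\mathcal F$ with

$$\sum_\xi\rho_\xi\|F\xi\|_{Y^*}^2\le4\pi\omega^2. \tag{2.4}$$

Let $\Sigma:=\frac12(I+\sum_\xi\rho_\xi\xi\xi^T)$. This matrix has unit diagonal, so the rows of $\Sigma^{1/2}$ are unit vectors. Also $\|\Sigma^{-1/2}\|\le\sqrt2$. With a standard Gaussian vector $g\in\mathbb R^n$ define

$$Vu:=\sqrt{\pi/2}\ \mathbb E\big[\langle u,g\rangle\,\eta(\operatorname{sgn}\Sigma^{1/2}g)\big],\qquad F:=V\Sigma^{-1/2}.$$

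For a unit vector $v$ one has $\mathbb E[\langle u,g\rangle\operatorname{sgn}\langle v,g\rangle]=\sqrt{2/\pi}\,\langle u,v\rangle$. Hence $P_NA^*Vu=\Sigma^{1/2}u$. For $k>N$,

$$|\langle Vu,Ae_k\rangle|\le\sqrt{\pi/2}\,\mu\,\mathbb E|\langle u,g\rangle|=\mu\|u\|_2 .$$

Thus $F\in\mathcal F$.

Now let $\sum_{i=1}^nu_iu_i^T\preceq I$ and $\sum_{i=1}^n\|y_i\|_Y^2\le1$. The Gaussian vector $(\langle u_i,g\rangle)_{i\le n}$ has covariance at most $I$, so it becomes standard after adding an independent centered Gaussian vector. Jensen's inequality, the type inequality, and Hölder's inequality give

$$\sum_{i=1}^n\langle Vu_i,y_i\rangle\le\sqrt{\tfrac\pi2}\,\gamma_N\,\mathbb E\Big\|\sum_{i=1}^n\langle u_i,g\rangle y_i\Big\|_Y\le\sqrt{\tfrac\pi2}\,\gamma_N\,\mathbb E\Big\|\sum_{i=1}^ng_iy_i\Big\|_Y\le\sqrt{\tfrac\pi2}\,\omega .$$

So $\pi_2^{(n)}(V)\le\sqrt{\pi/2}\,\omega$, and $\pi_2(V)^2\le2\pi\omega^2$ by (2.2). The vectors $u_\xi:=\sqrt{\rho_\xi/2}\,\Sigma^{-1/2}\xi$ satisfy $\sum_\xi u_\xi u_\xi^T\preceq I$. The left-hand side of (2.4) equals $2\sum_\xi\|Vu_\xi\|^2$, which proves the claim.

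Consider the convex set of all $(z_\xi)\in\mathbb R^{2^n}$ for which some $F\in\mathcal F$ satisfies $\|F\xi\|^2\le z_\xi$ for all $\xi$. Suppose it were disjoint from the open convex set $\{z:\max_\xi z_\xi<16\omega^2\}$. Separation would produce a probability vector $\rho$ with $\sum_\xi\rho_\xi\|F\xi\|^2\ge16\omega^2$ for all $F\in\mathcal F$, contradicting (2.4). Hence some $F\in\mathcal F$ has $\max_\xi\|F\xi\|\le4\omega$. With this $F$ we set

$$Ry:=\sum_{k=1}^n\langle Fe_k,y\rangle e_k .$$

Then $\|Ry\|_1=\max_\xi\langle F\xi,y\rangle\le4\omega\|y\|_Y$. By (2.3), $RAP_N=P_n$, and $\|RAe_k\|_1\le\sqrt n\|RAe_k\|_2\le\mu\sqrt{2n}$ for $k>N$. Part (a) now follows from

$$Ry^\delta-x^\dagger=-(I-P_n)x^\dagger+RA(I-P_N)x^\dagger+R(y^\delta-Ax^\dagger).$$

*The operator in part (b).* We shall couple coordinates at position about $n$ with coordinates at a later position $N$ through an approximate null space. We need Kashin's splitting theorem [11]; see also [19, Chapter 6]. It provides an absolute constant $\kappa\in(0,1]$ and, for every even $d$, a subspace $Z\subset\mathbb R^d$ of dimension $d/2$ with

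$$\|w\|_1\ge\kappa\sqrt d\,\|w\|_2\qquad\text{for all }w\in Z\cup Z^\perp .$$

It is well known from compressed sensing that such a $Z$ is a favorable null space for ℓ¹-minimization [2, 12]. Here the same inequality on $Z^\perp$ will be the obstruction to linear methods.

Fix an even integer $L\ge4/(\kappa\mu)^2$ and let $d=Ln$. We write $w_S$ for the restriction of $w$ to an index set $S$, extended by zero. Then

$$\|w_S\|_1\le\sqrt n\,\|w\|_2\le\mu\|w_{S^c}\|_1\qquad(w\in Z\cup Z^\perp,\ |S|\le n), \tag{2.5}$$

because $\sqrt n\|w\|_2\le\frac\mu2\|w\|_1\le\frac12\sqrt n\|w\|_2+\frac\mu2\|w_{S^c}\|_1$.

For $j\ge0$ let $n_j:=2^j$ and $d_j:=Ln_j$. Let $N_j$ be the largest power of two with $\sqrt{n_j}\,t_{N_j}\ge t_{n_j}$. Then $N_j\ge n_j$, the sequence $(N_j)$ is nondecreasing, and

$$t_{n_j}\le\sqrt{n_j}\,t_{N_j}\le t_{n_j}/c_0 . \tag{2.6}$$

If $i<j$ and $N_i=N_j$, then (2.6) gives $2^{(j-i)/2}\le1/c_0$. So each power of two occurs among the $N_j$ only a bounded number of times.

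The $j$-th block is an index set $\Lambda_j$ with $d_j$ elements, together with a Kashin subspace $Z_j\subset\mathbb R^{\Lambda_j}$. Let $\Pi_j$ be the orthogonal projection onto $Z_j^\perp$. Let $H_j\subset\Lambda_j$ consist of the positions of $n_j$ entries of largest modulus of some nonzero vector in $Z_j$, and put $T_j:=\Lambda_j\setminus H_j$. This particular choice of $H_j$ matters only in Remark 2.3. Define

$$B_j:\mathbb R^{\Lambda_j}\to\ell^q_{2d_j},\qquad B_jh:=d_j^{1-1/q}\big(n_j^{-b}\,\Pi_jh,\ N_j^{-b}\,h_{T_j}\big).$$

Hölder's inequality yields $\|\Pi_jh\|_1\le n_j^b\|B_jh\|_q$ and $\|h_{T_j}\|_1\le N_j^b\|B_jh\|_q$. Applying (2.5) to $h-\Pi_jh\in Z_j$ and $S=H_j$, we obtain

$$\|h_{H_j}\|_1\le\mu\|h_{T_j}\|_1+n_j^b\|B_jh\|_q,\qquad\|h\|_1\le3N_j^b\|B_jh\|_q . \tag{2.7}$$

In the other direction, $\|\cdot\|_q\le d_j^{1/q-1/2}\|\cdot\|_2$ on $\mathbb R^{\Lambda_j}$ gives

$$\|B_jh\|_q\le2\sqrt L\,n_j^{1/2-b}\|h\|_2 . \tag{2.8}$$

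Give the elements of $H_j$ the *level* $n_j$ and those of $T_j$ the level $N_j$. Identify the disjoint union of the $\Lambda_j$ with $\mathbb N$ by listing its elements in order of nondecreasing level. For an integer $m\ge0$, the number of elements of level at most $m$ lies between $\sum_{2^j\le m}2^j\ge m$ and $L\sum_{2^j\le m}2^j\le2Lm$. Consequently,

$$\text{an index $k$ of level $m$ satisfies }\ m\le k\le2Lm. \tag{2.9}$$

It remains to place the blocks in $Y$. By the Maurey–Pisier theorem [14], an infinite-dimensional Banach space whose types have supremum $q$ contains 2-isomorphic copies of $\ell^q_m$ for all $m$. Closed subspaces of finite codimension have the same types as $Y$, so we can use Mazur's construction of basic sequences.

Having chosen $Y_0,\dots,Y_{j-1}$, take finitely many norm-one functionals whose maximal modulus at each $y\in Y_0+\dots+Y_{j-1}$ is at least $\|y\|_Y/2$. In the common kernel of these and all earlier functionals choose $Y_j=J_j(\ell^q_{2d_j})$, where $\frac12\|z\|_q\le\|J_jz\|_Y\le\|z\|_q$. Every initial partial sum of a finite sum $\sum y_i$, $y_i\in Y_i$, then has norm at most $2\|\sum y_i\|_Y$. Hence $\|y_j\|_Y\le4\|\sum y_i\|_Y$. We set

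$$Ax:=\sum_{j\ge0}J_jB_jx_{\Lambda_j}. \tag{2.10}$$

By (2.8) and $b>\frac12$ we have $\|Ae_k\|_Y\to0$. So $A$ is compact and sequentially weak\*-to-weak continuous. From now on we use only (2.10) and

$$\|J_j\|\le1,\qquad\|B_jx_{\Lambda_j}\|_q\le C_1\|Ax\|_Y\qquad(j\ge0,\ x\in\ell^1), \tag{2.11}$$

which holds here with $C_1=8$. Together with (2.7) this shows that $A$ is injective.

By (2.9), the indices $1,\dots,m$ have level at most $m$. In particular $T_j$ lies beyond $m$ whenever $N_j>m$. Therefore

$$\begin{aligned}\|P_mx\|_1&\le\sum_{N_j\le m}\|x_{\Lambda_j}\|_1+\sum_{n_j\le m<N_j}\|x_{H_j}\|_1\\&\le\mu\|(I-P_m)x\|_1+C_1\Big(3\sum_{N_j\le m}N_j^b+\sum_{n_j\le m}n_j^b\Big)\|Ax\|_Y .\end{aligned}$$

Both sums are $O(m^b)$. This is (2.1) with $\gamma_m=\Gamma m^b$.

*The lower bounds.* Put

$$\delta_j:=t_{n_j}\,n_j^{\frac12-\frac1q}N_j^{-b},\qquad\lambda_j:=c_1t_{n_j}.$$

The sequence $(\delta_j)$ is nonincreasing and tends to zero. By (2.6) and the doubling condition on $t$, we can choose $0<c_1\le1/(2\sqrt L)$ such that

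$$\lambda_j\le t_{2Ln_j},\qquad\lambda_j/\sqrt{n_j}\le t_{2LN_j}\qquad(j\ge0). \tag{2.12}$$

Define test vectors by $x^{(k)}:=\lambda_je_k$ for $k\in H_j$ and $x^{(k)}:=\lambda_jn_j^{-1/2}e_k$ for $k\in T_j$. Let $Q_j$ be the absolutely convex hull of $\{x^{(k)}:k\in\Lambda_j\}$. As data for $x\in\mathbb R^{\Lambda_j}$ we take

$$D_jx:=d_j^{1-1/q}J_j\big(n_j^{-b}\Pi_jx,\,0\big).$$

By (2.9) and (2.12), $Q_j\subset M_t$. Furthermore,

$$\|D_jx-Ax\|_Y\le d_j^{1-1/q}N_j^{-b}\lambda_jn_j^{-1/2}\le\delta_j\qquad(x\in Q_j). \tag{2.13}$$

LEMMA 2.1. *Let $r\ge1$ be an integer with $16r<\sqrt{n_j}$. Let $k_1,\dots,k_r$ be uniformly distributed in $\Lambda_j$ and $\varepsilon_1,\dots,\varepsilon_r$ in $\{-1,1\}$, all independent. Put $X:=\frac1r\sum_{l=1}^r\varepsilon_lx^{(k_l)}\in Q_j$. Then every affine map $R:Y\to\ell^1$ satisfies*

$$\mathbb P\Big(\|R(D_jX)-X\|_1<\frac{\lambda_j}{16Lr^2}\Big)\le\exp\Big(-\frac r{4L}\Big).$$

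*Proof.* We omit the index $j$. The $H$-part of $R(Dx)-x$ has the form $v_0+Wx-x_H$, where $W:\mathbb R^\Lambda\to\mathbb R^H$ is linear. Since $D$ vanishes on $Z$, the range of $W^T$ lies in $Z^\perp$. Put $v^{(k)}:=Wx^{(k)}-x^{(k)}_H$ and $\theta:=\lambda/(16Lr)$. All distances below are taken in the $\ell^1$-norm.

We first show that for every subspace $U\subset\mathbb R^H$ of dimension less than $r$, the set

$$S:=\{k\in\Lambda:\ \operatorname{dist}(v^{(k)},U)\ge\theta\}$$

has more than $n/2$ elements. Assume that $|S|\le n/2$. For $k\notin S$ we can write

$$We_k=(e_k)_H+u_k+f_k,\qquad u_k\in U,$$

where $\|f_k\|_1\le\sqrt n/(16Lr)$, and in addition $\|f_k\|_1\le\frac12$ if $k\in H$. In particular, $\sum_{k\notin S}\|f_k\|_1\le n^{3/2}/(16r)$.

Choose at least $n/(4r)$ disjoint subsets $G\subset H\setminus S$ with $r$ elements each. For every $G$ there is a vector $a$ supported in $G$ and orthogonal to $U$ with $\|a\|_\infty=1$. The vector $w:=W^Ta\in Z^\perp$ satisfies

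$$w_k=a_k+\langle a,f_k\rangle\qquad(k\notin S).$$

At an index with $|a_k|=1$ this gives $|w_k|\ge\frac12$, so $\|w\|_2\ge\frac12$. By (2.5),

$$\frac{\sqrt n}2\le\|w_{S^c}\|_1\le|G|+\sum_{k\notin S}\|(f_k)_G\|_1 .$$

Summation over the sets $G$ yields $n^{3/2}/(8r)\le n+n^{3/2}/(16r)$. This means $\sqrt n\le16r$, a contradiction.

Call $l\in\{1,\dots,r\}$ *new* if $v^{(k_l)}$ has distance at least $\theta$ from the span of $v^{(k_1)},\dots,v^{(k_{l-1})}$. Let $m$ be the number of new $l$. By the first step, $l$ is new with probability at least $1/(2L)$ conditionally on $k_1,\dots,k_{l-1}$. Hence $\mathbb E\,2^{-m}\le(1-\frac1{4L})^r$.

Now fix $k_1,\dots,k_r$. The event in the lemma implies

$$\Big\|rv_0+\sum_{l=1}^r\varepsilon_lv^{(k_l)}\Big\|_1<\theta .$$

Suppose two different sign vectors satisfy this inequality, and let $l$ be the last position where they differ. Subtracting the two sums and dividing by two shows that $l$ is not new. A sign vector satisfying the inequality is therefore determined by its entries at the $r-m$ positions that are not new; compare the counting argument in [18]. The conditional probability of the event is at most $2^{-m}$, and taking expectations finishes the proof. ∎

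Let $\delta<\delta_0$, and let $j\ge1$ be the first index with $\delta_j\le\delta$. Inserting $(n,N)=(n_{j-1},N_{j-1})$ into (1.3) and using (2.6) and $\delta<\delta_{j-1}$, we find

$$\psi(\delta)\le(1+c_0^{-1}+\Gamma)\,t_{n_{j-1}}\lesssim\lambda_j .$$

Given $K$, put $r:=\lceil4L\log(2K)\rceil$. We distinguish two cases.

If $16r<\sqrt{n_j}$, Lemma 2.1 and a union bound show that for any $K$ affine maps there is an $x\in Q_j$ with $\|R_i(D_jx)-x\|_1\ge\lambda_j/(16Lr^2)$ for all $i$. By (2.13), $D_jx$ is admissible as data for $x$.

If $16r\ge\sqrt{n_j}$, take $h\in Z_j$ with $\|h\|_1=\lambda_j/\sqrt{n_j}$. Then $\pm h\in Q_j$ and $D_jh=0$, so both solutions are compatible with the data $0$. Every method then has worst-case error at least $\|h\|_1\ge\lambda_j/(16r)$.

In both cases $\operatorname{err}_K(\delta)\gtrsim\psi(\delta)/\log^2(2K)$.

The bound $\operatorname{err}\lesssim\varphi$ is (1.2). For the converse, let $\delta<t_1$ and let $j\ge1$ be the first index with $n_j^b\delta\ge t_{n_j}$. Then $\varphi(\delta)\le(1+\Gamma)t_{n_{j-1}}\lesssim\lambda_j$. The vector $h:=n_j^{-1}\sum_{k\in H_j}x^{(k)}\in M_t$ has $\|h\|_1=\lambda_j$. By (2.8), $\|Ah\|_Y\le2\sqrt L\,\lambda_jn_j^{-b}\le\delta$. Again $\pm h$ are compatible with the data $0$, so $\operatorname{err}(\delta)\ge\lambda_j$. This proves Theorem 1.3.

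We finally evaluate $\psi$ for $\gamma_n\asymp n^b$; the formulas for $\varphi$ follow by balancing its two terms. For $t_n=(n+1)^{-s}$, the choice $n\asymp\delta^{-\nu_{\rm lin}/s}$ and $N\asymp n^{1+1/(2s)}$ makes all three terms in (1.3) of order $\delta^{\nu_{\rm lin}}$. Conversely, if their sum is $\lambda$, then successively

$$n\gtrsim\lambda^{-1/s},\qquad N\gtrsim(\sqrt n/\lambda)^{1/s},\qquad\delta\lesssim\lambda^{1/\nu_{\rm lin}}.$$

This gives (1.4). For the upper bound in (1.5) take $N\asymp\delta^{-1/(2b)}$ and $n\asymp(\log(1/\delta))^s$. For the lower bound, note that a sum of at most one forces $N\lesssim\delta^{-1/b}$ and then $\sqrt n\lesssim(\log(1/\delta))^s$.

REMARK 2.2. If $Y$ is a Hilbert space, no power-type growth of $\gamma_n$ is left out. Averaging $n=\langle\eta(\xi),A\xi\rangle\le\gamma_n\|A\xi\|_Y$ over $\xi\in\{-1,1\}^n$ gives $\gamma_n\ge\sqrt n/\|A\|$, so $b<\frac12$ is impossible. For $b=\frac12$ choose the $J_j$ as isometries with orthogonal ranges. By (2.8), $A$ is then bounded on $\ell^2$, so $Ae_k\rightharpoonup0$. Part (b) remains valid except for compactness.

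REMARK 2.3. It was asked in [6, Section 5] whether $\mu$ influences the asymptotic behavior of $\gamma_n$; see also [9, Remark 2.1]. Our operator shows that it can. The vector $h\in Z_j$ that defines $H_j$ satisfies $\|h_{H_j}\|_1\ge\|h\|_1/L$ and

$$\|Ah\|_Y\le\sqrt{d_j}\,N_j^{-b}\|h\|_2\le\kappa^{-1}N_j^{-b}\|h\|_1 .$$

Suppose that Property 1.2 holds with some $\mu'<1/L$ and numbers $\gamma'_m$. Then (2.1) and (2.9) give $\gamma_m'\ge\kappa(1/L-\mu')N_j^b$ for $m\ge2Ln_j$. For $t_n=(n+1)^{-s}$ this means $\gamma'_m\gtrsim m^{b+b/(2s)}$, whereas $\gamma_m=\Gamma m^b$.

## 3. Case study: a compact operator in another basis.

Let $\widetilde A:\widetilde X\to Y$ be an injective compact operator between infinite-dimensional separable Hilbert spaces, with singular values $\sigma_i\asymp i^{-\beta}$ for some $\beta>0$. The Volterra operator on $L^2(0,1)$ is an example with $\beta=1$. In the singular basis, Property 1.2 holds with $\mu=0$ and $\gamma_n\asymp n^{\beta+1/2}$ by [9, Section 3], and linear methods attain the rate $\varphi$. We now change the basis so that the growth of $\gamma_n$ and the rate of ℓ¹-regularization are kept, while linear methods become as slow as Theorem 1.3(a) permits.

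THEOREM 3.1. *Let $\widetilde A$ be as above, $b=\beta+\frac12$, $0<\mu<1$, and $t_n=(n+1)^{-s}$ with $s>0$. There is an orthonormal basis $(w_k)$ of $\widetilde X$ such that $Ax:=\widetilde A\sum_kx_kw_k$ satisfies Assumption 1.1, has Property 1.2 with $\mu$ and $\gamma_n=\Gamma n^b$, and*

$$\operatorname{err}(\delta)\asymp\delta^{\frac s{s+b}},\qquad\operatorname{err}_{\rm lin}(\delta)\asymp\delta^{\nu_{\rm lin}},\qquad\nu_{\rm lin}=\frac{2s^2}{2s^2+2sb+b},$$

*as $\delta\to0$. Moreover, for every sequence of affine maps $R_1,R_2,\ldots:Y\to\ell^1$ there are $c>0$ and a single $x^\dagger\in M_t$ such that, for every $a>0$ and all sufficiently small $\delta$,*

$$\sup_{\|y^\delta-Ax^\dagger\|_Y\le\delta}\ \min_{i\le\delta^{-a}}\|R_iy^\delta-x^\dagger\|_1\ \ge\ \frac{c\,\delta^{\nu_{\rm lin}}}{\log^4(1/\delta)}. \tag{3.1}$$

Note that the index $i$ in (3.1) is selected with knowledge of $x^\dagger$.

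*Proof.* Take the blocks of Section 2 with $q=2$, and let $B$ be the orthogonal direct sum of the $B_j$, acting on $\ell^2$. It is injective by (2.7) and compact by (2.8).

The blocks with index less than $j$ have total dimension less than $L2^j$. On their complement $B$ has norm at most $2\sqrt L\,2^{-j\beta}$. On $Z_j^\perp$, which has dimension $L2^{j-1}$, we have $\|Bh\|_2\ge\sqrt L\,2^{-j\beta}\|h\|_2$. By the min-max principle, the singular values of $B$ satisfy $\sigma_i'\asymp i^{-\beta}$.

Let $(\sigma_i,u_i,v_i)$ and $(\sigma_i',u_i',v_i')$ be singular systems of $\widetilde A$ and $B$. Both operators are injective, so $\Omega u_i':=u_i$ defines a unitary map $\Omega:\ell^2\to\widetilde X$. Put $w_k:=\Omega e_k$. Define $Jv_i':=(\sigma_i/\sigma_i')v_i$, and $J:=0$ on the orthogonal complement of the $v_i'$. Then $\widetilde A\Omega=JB$. The operator $J$ is bounded, and it is bounded below on the range of $B$.

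Multiplying $\widetilde A$ by a constant affects only the constants in the theorem, so we may assume $\|J\|\le1$. The restrictions $J_j$ of $J$ to the blocks then satisfy (2.10) and (2.11). The first assertion follows from Section 2 and (1.4).

For the second, choose $j_0$ such that $16j^2<\sqrt{n_j}$ for all $j\ge j_0$. Let $X_j$, $j\ge j_0$, be independent random vectors as in Lemma 2.1 with $r=j^2$. By (2.9) and (2.12),

$$\sum_j\|(I-P_m)X_j\|_1\le\sum_{2Ln_j>m}t_{2Ln_j}+\sum_{2LN_j>m}t_{2LN_j}\lesssim t_m .$$

Hence there is a constant $c_2\in(0,1]$ such that $x^\dagger:=c_2\sum_jX_j$ always belongs to $M_t$. By (2.13), the data $y_j:=Ax^\dagger+c_2(D_jX_j-AX_j)$ have noise level at most $\delta_j$.

Condition on all $X_l$ with $l\ne j$, and put $x':=x^\dagger-c_2X_j$. The map $R(y):=(R_i(c_2y+Ax')-x')/c_2$ is affine, and

$$R_iy_j-x^\dagger=c_2\big(R(D_jX_j)-X_j\big).$$

Lemma 2.1 and a union bound show that

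$$\min_{i\le\exp(j^2/(8L))}\|R_iy_j-x^\dagger\|_1\ge\frac{c_2\lambda_j}{16Lj^4} \tag{3.2}$$

fails with probability at most $\exp(-j^2/(8L))$. By the Borel–Cantelli lemma, some realization of $x^\dagger$ satisfies (3.2) for all large $j$.

Given a small $\delta$, take the first $j$ with $\delta_j\le\delta$. Since $\delta_j\asymp2^{-js/\nu_{\rm lin}}$, we have $j\asymp\log(1/\delta)$ and $\lambda_j\asymp\delta^{\nu_{\rm lin}}$. Also $\exp(j^2/(8L))\ge\delta^{-a}$ for small $\delta$. This proves (3.1). ∎

Table 3.1 evaluates the two exponents for some of the parameters used in [9, Section 4]. The coefficient decay $k^{-\eta}$ considered there corresponds to $s=\eta-1$.

TABLE 3.1. *Worst-case exponents of ℓ¹-regularization ($\nu$) and of the best linear method ($\nu_{\rm lin}$) in the basis of Theorem 3.1, computed from the formulas.*

| $s$ | $\nu$, $\beta=1$ | $\nu_{\rm lin}$, $\beta=1$ | $\nu$, $\beta=2$ | $\nu_{\rm lin}$, $\beta=2$ |
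|---|---|---|---|---|
| 0.1 | 0.0625 | 0.0110 | 0.0385 | 0.0066 |
| 0.3 | 0.1667 | 0.0698 | 0.1071 | 0.0431 |
| 0.5 | 0.2500 | 0.1429 | 0.1667 | 0.0909 |
| 1 | 0.4000 | 0.3077 | 0.2857 | 0.2105 |
| 1.5 | 0.5000 | 0.4286 | 0.3750 | 0.3103 |

REMARK 3.2. In a Hilbert space $Y$ the loss comes from not knowing where the mass of the tail is located. Suppose we know a positive summable sequence $(a_k)$ with $|x_k^\dagger|\le a_k$, and put $t_n=\sum_{k>n}a_k$. As in reweighted least squares [3], consider

$$\delta^{-2}\|Ax-y^\delta\|_Y^2+t_n^{-1}\sum_{k>n}x_k^2/a_k$$

on the Hilbert space $\{x:\sum_kx_k^2/a_k<\infty\}\subset\ell^1$. The quadratic part is coercive by (2.1), so there is a unique minimizer $\hat x$, and it is linear in $y^\delta$. The value at $x^\dagger$ is at most 2. Hence $\|A\hat x-y^\delta\|_Y\le\sqrt2\,\delta$ and, by the Cauchy–Schwarz inequality, $\|(I-P_n)\hat x\|_1\le\sqrt2\,t_n$. These are the residual and tail estimates singled out in [9], and (2.1) gives

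$$\|\hat x-x^\dagger\|_1\le(1+\sqrt2)\big((1+\mu)t_n+\gamma_n\delta\big).$$

So a linear method tailored to the envelope $(a_k)$ has the rate $\varphi$. With the discrepancy principle, ℓ¹-regularization has this rate without knowing the envelope.

## 4. Conclusion.

The hypotheses that give ℓ¹-regularization the rate $\varphi$ give linear methods the rate $\psi$ in (1.3). For doubling profiles, $\mu>0$, and $\gamma_n\asymp n^b$ with $b>\frac12$, the order $\psi$ cannot be improved in any infinite-dimensional data space with largest type $q$. For power profiles the resulting exponent is sharp also when the supremum of the types is not attained, and it is unchanged by a posteriori choices among polynomially many linear methods.

The loss has two sources. The term $b/(2s)$ comes from the leakage $\mu>0$ in Property 1.2 and is present even in Hilbert spaces. The term $1/q-1/2$ comes from the geometry of the data space. For $b\le\frac12$ in non-Hilbert spaces the upper bound remains valid, but we have not shown it to be sharp.

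## REFERENCES

[1] M. Burger, J. Flemming, and B. Hofmann, *Convergence rates in ℓ¹-regularization if the sparsity assumption fails*, Inverse Problems, 29 (2013), 025013.

[2] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc., 22 (2009), pp. 211–231.

[3] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, *Iteratively reweighted least squares minimization for sparse recovery*, Comm. Pure Appl. Math., 63 (2010), pp. 1–38.

[4] J. Creutzig and P. Wojtaszczyk, *Linear vs. nonlinear algorithms for linear problems*, J. Complexity, 20 (2004), pp. 807–820.

[5] D. L. Donoho, *Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition*, Appl. Comput. Harmon. Anal., 2 (1995), pp. 101–126.

[6] J. Flemming and D. Gerth, *Injectivity and weak\*-to-weak continuity suffice for convergence rates in ℓ¹-regularization*, J. Inverse Ill-Posed Probl., 26 (2018), pp. 85–94; cited according to arXiv:1701.03460.

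[7] J. Flemming and M. Hegland, *Convergence rates in ℓ¹-regularization when the basis is not smooth enough*, Appl. Anal., 94 (2015), pp. 464–476.

[8] J. Flemming, B. Hofmann, and I. Veselić, *A unified approach to convergence rates for ℓ¹-regularization and lacking sparsity*, J. Inverse Ill-Posed Probl., 24 (2016), pp. 139–148.

[9] D. Gerth, *Convergence rates for ℓ¹-regularization without the help of a variational inequality*, Electron. Trans. Numer. Anal., 46 (2017), pp. 233–244.

[10] A. Juditsky and A. Nemirovski, *On polyhedral estimation of signals via indirect observations*, Electron. J. Stat., 14 (2020), pp. 458–502.

[11] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp. 334–351.

[12] B. S. Kashin and V. N. Temlyakov, *A remark on compressed sensing*, Math. Notes, 82 (2007), pp. 748–755.

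[13] B. Maurey, *Un théorème de prolongement*, C. R. Acad. Sci. Paris Sér. A, 279 (1974), pp. 329–332.

[14] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math., 58 (1976), pp. 45–90.

[15] A. A. Melkman and C. A. Micchelli, *Optimal estimation of linear operators in Hilbert spaces from inaccurate data*, SIAM J. Numer. Anal., 16 (1979), pp. 87–105.

[16] P. Miller and T. Hohage, *Maximal spaces for approximation rates in ℓ¹-regularization*, Numer. Math., 149 (2021), pp. 341–374.

[17] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems. Volume I: Linear Information*, EMS, Zürich, 2008.

[18] A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A, 47 (1988), pp. 124–133.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.

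[20] N. Tomczak-Jaegermann, *Computing 2-summing norm with few vectors*, Ark. Mat., 17 (1979), pp. 273–277.
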